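\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}

\title{Decoding Without the Hash Function: How Much a Receiver Must Know About a Random Spinal Code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spinal code feeds its message, $k$ bits at a time, through one hash function with a $\nu$-bit state. We ask how much the receiver has to know about that function. We take the function and the messages to be uniformly random, fix $k$ and a rate $R$ below the capacity $C$ of a binary symmetric channel, and let $\nu\to\infty$ with packets of at least $k\nu^3$ bits.

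Suppose that the receiver holds $b$ bits of arbitrary advice about the function and hears $\mathsf n$ coded bits. There is a sharp threshold at $b+\mathsf n(C-R)=(2^k-1)\gamma\nu2^\nu$, where $\gamma>0$ solves $\gamma=1-e^{-2^k\gamma}$. Below it, no advice and no decoder improve asymptotically on the raw bit error rate of the channel. Above it, suitable advice lets a computationally unbounded decoder correct all but a vanishing fraction of the coded bits, which in the systematic form of the code include the message. The case $b=0$ is allowed. The same law holds on the Gaussian channel, with $C$ the mutual information of the constellation.

For the binary channel we also show that the function stays hidden for polynomially longer when $R>C$, and that when $R<C$ a near-linear-time decoder without advice reaches any fixed error rate after $2^{O(\nu)}$ bits. The main step is a reconstruction argument: any rule that predicts the noisy output with a constant advantage, together with that output, nearly determines the reachable part of the hash table up to renaming of states.
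\end{abstract}

\section{Introduction}

A random code is normally of use only if both ends hold a copy of it. For Shannon's random codebook the copy is exponentially long. Spinal codes, proposed in~\cite{PBS} and analyzed by Balakrishnan, Iannucci, Perry and Shah~\cite{BIPS}, shrink it to a single hash function $h$. The encoder keeps a $\nu$-bit state, absorbs $k$ message bits into it with each application of $h$, and transmits bits of the successive states. The decoder searches over messages by evaluating the same $h$.

Since one function is used at every step, the transmission is a noisy record of a random walk on one fixed graph. Each received symbol therefore says something about $h$ as well as about the message. This paper asks how much of $h$ the receiver must be given in advance. Can it do with nothing, and learn the code from the transmission that it is trying to decode? Can a compressed model of the table, such as a trained decoder with half as many bits, deliver a part of the coding gain?

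For a uniformly random hash function we answer both questions to first order. The reachable part of the table has a certain entropy $\Gamma$. A receiver can obtain these bits as advice, or from the capacity that the message leaves unused, and the two sources are interchangeable bit for bit. Until it has essentially all $\Gamma$ of them, the code gives it no gain.

\paragraph{Prior work.}
Analyses of spinal codes, from~\cite{BIPS} to recent finite-length results such as~\cite{LWCS}, give the hash function to the decoder. Applebaum, David and Even~\cite{ADE} removed shared randomness from rateless coding by building a different, deterministic code, which again both ends know.

Unknown codes have been studied mostly in block form. Cluzeau and Tillich~\cite{CT} bound the number of noisy codewords needed to identify a linear code; see~\cite{SKY} for recent work on code identification. Misra and Weissman~\cite{MW} decode by clustering repeated uses of an unknown codebook. Closest to us, Romanov, Bendory and Ordentlich~\cite{RBO} show that a random spherical codebook can be learned from a number of noisy codewords linear in its size below capacity, and not above capacity. At positive rates their bounds below capacity differ by a constant factor, and their lower bound above capacity exceeds linear by a sublogarithmic factor. In that model the samples are independent and each displays an entire codeword. In ours, each use of a table entry displays a constant number of noisy bits, and almost all of the entropy lies in how the states are wired together.

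The table of $h$ is a random finite automaton. Automata with random state labels were learned from random walks by Freund et al.~\cite{FKRRSS}, and Cheng~\cite{Cheng} recently gave a polynomial-time learner for random automata from labeled words. Those learners see the input word. For our receiver the input word is the unknown message. We know of no earlier sharp threshold for this hidden-input problem, or for the advice that it requires.

\paragraph{Our results.}
Throughout, $h$ and the messages are uniformly random, and $k$, the number of passes $L$ and the channel are fixed. We let $\nu\to\infty$, and each packet has at least $\nu^3$ spine values. The receiver hears $T$ spine values in all, at rate $R=k/L$. Put
\begin{equation}\label{eq:Gamma}
\Gamma=(2^k-1)\,\gamma\,\nu\,2^\nu,\qquad\text{where }\gamma=1-e^{-2^k\gamma},\quad\gamma>0 .
\end{equation}
On the binary symmetric channel (BSC) with $R<C$, Theorem~\ref{thm:bsc} shows that the best bit error rate with $b$ bits of advice drops from the crossover probability to zero as $b+TL(C-R)$ passes $\Gamma$. For a single $n$-bit packet and no advice, the transition is at $\nu=\log n-\log\log n+O(1)$.\footnote{Logarithms and entropies are in base $2$.} For the choice $\nu=\Theta(k^2\log n)$ of~\cite{BIPS}, polynomially many packets are enough to cross it. Theorem~\ref{thm:awgn} is the counterpart for additive white Gaussian noise (AWGN).

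Theorem~\ref{thm:learn} describes what a listener on the BSC learns about $h$. Below capacity, each coded bit yields $C-R$ bits until $\Gamma$ is reached. Above capacity, even $\Gamma^{1+\kappa}$ coded bits yield only $o(\Gamma)$, for some $\kappa>0$.

The decoder that attains the threshold is not known to be efficient. Theorem~\ref{thm:fast} gives a near-linear-time decoder for the BSC that needs polynomially more data. All our decoding guarantees concern bit or symbol error rates. Our lower bounds need the full randomness of $h$, since for a pairwise independent family with a short seed, as allowed in~\cite{BIPS}, the seed itself is sufficient advice.

\paragraph{Method and proof technique.}
Suppose that some rule predicts the next output slightly better than chance. Its expected gain over the near future depends on the hidden state, and for any given history only $2^{o(\nu)}$ states make that gain large. The rule can therefore recognize states. We describe a few \emph{landmark} states explicitly and locate every other state by a landmark that the rule recognizes nearby. Almost every table entry then costs $o(\nu)$ bits instead of $\nu$.

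Turning a predictor into a short description is the reconstruction method of pseudorandomness~\cite{Trevisan}. The landmark argument is what adapts it to a walk with hidden inputs. We pass from mutual information to error rates by erasing or revealing a few symbols, as in area theorems~\cite{MMU}. The resulting jump is an all-or-nothing transition in the sense of~\cite{RXZ}.

\section{Overview of the Code and the Receiver}\label{sec:overview}

\subsection{Encoder}

\paragraph{Hash function.}
Let $D=2^k$, $N=2^\nu$ and $V=\{0,1\}^\nu$. The entries of $h:V\times\{0,1\}^k\to V$ are independent and uniform. We view $h$ as a directed graph on $V$ of out-degree $D$. For a word $w$ of $k$-bit blocks, $h(s,w)$ is the state reached from $s$ by reading $w$. The set of states reachable from $A\subseteq V$ in at most $i$ steps is $B_i(A)$.

\paragraph{Spine.}
The sender transmits one or more packets, each of $m\ge\nu^3$ blocks, with the same $h$. The blocks $M=(M_1,\dots,M_T)$ of all the packets are independent and uniform. The spine is $S_t=h(S_{t-1},M_t)$, except that $s_0=0^\nu$ replaces $S_{t-1}$ at the start of a packet.

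\paragraph{Coded bits.}
We collect the $L$ bits sent for time $t$, one from each pass, into a symbol $X_t=\xi(M_t,S_t)$ in $\cX=\{0,1\}^L$. In the code of~\cite{BIPS}, $\xi(a,s)$ is the first $L$ bits of $s$, which we call the \emph{label} of $s$. In the \emph{systematic} form, $\xi(a,s)$ is the first $L$ bits of the concatenation $(a,s)$. Our results hold for both. We use only that $\xi(a,s)$ is determined by $a$ and the label of $s$, and is uniform when $a$ and $s$ are independent and uniform.

\paragraph{The automaton.}
Let $U$ be the set of states reachable from $s_0$. Write $[h]$ for the isomorphism class of the graph on $U$, with its root $s_0$, the blocks on its edges and the labels on its states. Then $X=(X_1,\dots,X_T)$ is a function of $M$ and $[h]$.

\subsection{Receiver}

The receiver knows the parameters and the channel. It sees the channel output $Y$ and an \emph{advice} string $\Sigma\in\{0,1\}^b$, which may be any function of $h$. It must estimate the coded bits. Its \emph{bit error rate} is the expected fraction that it gets wrong, averaged over $h$, the messages and the noise.

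In the systematic form the first $k$ passes are the message. In the non-systematic form a receiver without advice can hope only to remove the noise, because permuting the blocks on the edges out of a state does not change the law of $Y$.

\section{Performance over the BSC}\label{sec:bsc}

\paragraph{Model.}
We treat the $L$ channel uses for one spine value as a single use of a memoryless channel $W$ from $\cX$ to a finite set $\cY$. For a uniform input, let $q$ be the output law and $I_W$ the mutual information. We discard impossible outputs, so $q_{\min}=\min_yq(y)>0$, and we put $\Delta=I_W-k$. For the BSC with crossover probability $p\in(0,1/2)$ we have $C=1-H(p)$, $I_W=LC$ and $\Delta=L(C-R)$. The lemmas are stated for general $W$. We write $Y^t=(Y_1,\dots,Y_t)$, and ``whp'' means with probability tending to $1$ as $\nu\to\infty$.

\begin{theorem}\label{thm:bsc}
Use the random spinal code of \S\ref{sec:overview} over the BSC. Fix $k$, $L$, $p$ with $R<C$, fix $\eps>0$, and let $\nu\to\infty$.
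\begin{itemize}
\item[(a)] If $b+TL(C-R)\le(1-\eps)\Gamma$, then for every advice function and every decoder the bit error rate in each pass is at least $p-o(1)$.
\item[(b)] If $b+TL(C-R)\ge(1+\eps)\Gamma$, then for some advice function the bitwise maximum a posteriori decoder has bit error rate $o(1)$.
\end{itemize}
\end{theorem}

\paragraph{Proof plan.}
We first record properties of a random table. We then prove that a successful predictor nearly determines $[h]$. Applying this to the receiver's own posterior gives a formula for $I(X;Y\mid\Sigma)$, and Theorem~\ref{thm:bsc} follows by perturbing the channel in that formula.

\subsection{Properties of a random hash table}

We use three depths,
\[
j=\lceil\sqrt\nu\,\rceil,\qquad r=\lceil2\log\nu\rceil,\qquad r_0=\lceil\log\log\nu\rceil .
\]
A state $s$ is \emph{tree-like} if the states $h(s,w)$ with $|w|\le j$ are distinct. An \emph{ideal tree} is a $D$-ary tree whose non-root nodes carry independent uniform states. If we explore $h$ from fixed roots, every entry read before the first repeated state is fresh. So an exploration of $u$ nodes can be coupled with ideal trees so that they agree unless a state repeats, and this has probability at most $u^2/N$.

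Let $Q$ be the transition matrix of the walk $s\mapsto h(s,a)$ with $a$ uniform. The next three lemmas are proved in Appendix~\ref{app:table}.

\begin{lemma}\label{lem:table}
The following hold whp.
\begin{itemize}
\item[(a)] All in-degrees are at most $\nu$, and at most $\nu D^{2j+2}$ states are not tree-like.
\item[(b)] $|U|=(\gamma+o(1))N$, and $|B_{r_0}(A)|\ge(\gamma-o(1))N$ for all $A$ with $|A|\ge N/r_0$.
\item[(c)] $Q$ has a unique stationary law $\pi$, with $\max_s\pi(s)\le\nu^3/N$. For all $s$ and all $i\ge\ell:=4\nu^2$ we have $\|Q^i(s,\cdot)-\pi\|_{\rm TV}\le N^{-2}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:spread}
Let $T\ge N$ and $\delta=\delta(\nu)\to0$. Then whp
\[
\max_{|A|\le\delta N}\#\{t\le T:S_t\in A\}=o(T).
\]
Also, the empirical distribution of $X_1,\dots,X_T$ tends to uniform in probability.
\end{lemma}

For fixed $h$, let $e(s)$ be the entropy of the first block given the first $j$ outputs, when the encoder is started at $s$.

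\begin{lemma}\label{lem:informed}
If $I_W>k$ and $T\ge N$, then $\sum_{t\le T}\E\,e(S_t)=o(T)$ and $H(M\mid Y,h)=o(T)$.
\end{lemma}

The next lemma identifies $\Gamma$ as the entropy of $[h]$. Here and below, $P(\cdot)$ applied to random variables denotes their probability mass function evaluated at the realized values.

\begin{lemma}\label{lem:entropy}
Whp $P([h])\le2^{-(1-o(1))\Gamma}$. There is a prefix code for $[h]$ whose length is always $O(\Gamma)$ and is whp $(1+o(1))\Gamma$.
\end{lemma}

\begin{proof}
A class with $u$ states can be placed in $V$ in at most $N^{u-1}$ ways, and each placement prescribes $Du$ entries. Its probability is therefore at most $N^{-(D-1)u}$.

To encode the class, run breadth-first search from $s_0$. For each entry, say whether its value is a new state. If it is, give the label, and otherwise give the index of the old state. Exactly $u-1$ entries are new, so this takes $(D-1)u\nu+O(N)$ bits. Now apply Lemma~\ref{lem:table}(b).
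\end{proof}

The \emph{canonical advice} is the first $b$ bits of this encoding, padded with zeros if necessary.

\subsection{A predictor determines the hash table}

A \emph{strategy} is a function $f:\cY^*\times\cY\to[-1,1]$ with $\sum_yq(y)f(z,y)=0$ for every history $z$. It is a bet on the next output that would be fair if the outputs were independent with law $q$. The \emph{gain} of $f$ after history $z$ from state $s$ is
\[
\phi(z,s)=\E\Big[\frac1j\sum_{i=1}^jf(zY'_1\cdots Y'_{i-1},Y'_i)\Bigm|h\Big],
\]
where $Y'$ is the channel output of the encoder started at $s$, with fresh blocks and noise.

\begin{lemma}\label{lem:list}
Fix $\eta>0$. Whp, for all strategies $f$ and all histories $z$ simultaneously, at most $2^{o(\nu)}$ states $s$ have $\phi(z,s)\ge\eta$.
\end{lemma}

\begin{proof}
For $g:\cY^i\to[-1,1]$ and the encoder started at $s$, put
\[
\chi_g(s)=\E\Big[g(Y'_1,\dots,Y'_i)-\sum_yq(y)g(Y'_1,\dots,Y'_{i-1},y)\Bigm|h\Big].
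\]
Let $K=|\cY|^j$. Call a set $F$ of $K$ states \emph{separated} if its members are tree-like and their balls $B_j$ are disjoint. We claim that whp
\begin{equation}\label{eq:sep}
\frac1K\sum_{s\in F}\chi_g(s)\le\nu^{-1/4}\qquad\text{for all separated $F$, all $r\le i\le j$ and all $g$.}
\end{equation}

By linearity it suffices to treat $g$ with values $\pm1$. Fix $F$, $i$ and $g$. The probability that $F$ is separated and violates \eqref{eq:sep} is at most the probability of a violation on $K$ independent ideal trees. Condition on their first $i-1$ levels. The left side of \eqref{eq:sep} is an average of $KD^{i-1}$ terms in $[-2,2]$, one for each node at depth $i-1$. Each term depends only on the children of its node, so the terms are independent. Each has mean zero, because a uniform block and a uniform child give an output with law $q$. Since $D^i\ge\nu^2$, Hoeffding's inequality bounds the probability by $\exp(-K\nu^{3/2}/8D)$. There are at most $jN^K2^K=e^{O(K\nu)}$ choices of $(F,i,g)$, which proves the claim.

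Apply \eqref{eq:sep} to $g(y_1,\dots,y_i)=f(zy_1\cdots y_{i-1},y_i)$. The average of $\phi(z,\cdot)$ over a separated set is then at most $r/j+\nu^{-1/4}<\eta$. So $\{s:\phi(z,s)\ge\eta\}$ contains no separated set. By Lemma~\ref{lem:table}(a), each ball $B_j(s)$ meets at most $(D\nu)^{j+1}$ such balls. Greedy selection shows that the set has at most
\[
\nu D^{2j+2}+K(D\nu)^{j+1}=2^{O(\sqrt\nu\log\nu)}
\]
members.
\end{proof}

\begin{proposition}\label{prop:recon}
Fix $\eta>0$ and let $N\le T=O(N\nu)$. To each strategy $f$ and each $y\in\cY^T$ one can assign a set $\cF(f,y)$ of at most $2^{o(N\nu)}$ classes, with the bound uniform in $f$ and $y$, so that the following holds. Even if $f$ is chosen as a function of $h$,
\[
\P\Big(\sum_{t=1}^Tf(Y^{t-1},Y_t)\ge\eta T\ \text{ and }\ [h]\notin\cF(f,Y)\Big)\to0 .
\]
\end{proposition}

\begin{proof}
We show that, outside an event of vanishing probability, winnings of $\eta T$ allow $[h]$ to be described in $o(N\nu)$ bits to a reader who knows $f$ and $Y$. The set $\cF(f,Y)$ consists of all classes that the reader can obtain from descriptions of that length. We assume the conclusions of Lemma~\ref{lem:table}, of Lemma~\ref{lem:spread} with $\delta=1/r_0$, and of Lemma~\ref{lem:list} with $\eta/8$.

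\medskip\noindent\emph{Step 1: the gain is often large and changes slowly.}
Continue the process with further packets after time $T$. Let $\cG_t$ be generated by $h$ and the blocks and outputs up to time $t$. Put
\[
f_t=f(Y^{t-1},Y_t),\qquad\bar f_t=\frac1j\sum_{i=1}^jf_{t+i},\qquad\alpha_t=\E[\bar f_t\mid\cG_t].
\]
If $t$ and $t+j$ lie in one packet, then $\alpha_t=\phi(Y^t,S_t)$. The differences $\bar f_t-\alpha_t$ are bounded, have mean zero, and are uncorrelated at distance $j$ or more. Their sum over $t\le T$ thus has variance $O(Tj)$. Also $\sum_{t\le T}\bar f_t=\sum_{t\le T}f_t+O(j)$. Hence whp
\begin{equation}\label{eq:sum}
\sum_{t\le T}\alpha_t=\sum_{t\le T}f_t+o(T).
\end{equation}

Since $|\bar f_{t+i}-\bar f_t|\le2i/j$, we have $|\E[\alpha_{t+i}-\alpha_t\mid\cG_t]|\le2i/j$. Expanding the square gives
\[
\E(\alpha_{t+i}-\alpha_t)^2\le\E\alpha_{t+i}^2-\E\alpha_t^2+4i/j .
\]
Let $v_t=\sum_{i=1}^{2r}\E[(\alpha_{t+i}-\alpha_t)^2\mid\cG_t]$. Telescoping yields $\E\sum_{t\le T}v_t=O(r^2T/j)=o(T\nu^{-1/4})$. So whp only $o(T)$ times have $v_t>\nu^{-1/4}$.

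Call $t\le T$ \emph{good} if $\alpha_t\ge\eta/2$, $v_t\le\nu^{-1/4}$, and $t+2r+j$ lies in the same packet as $t$. Suppose that the winnings are at least $\eta T$. By \eqref{eq:sum} and $\alpha_t\le1$, at least $\eta T/3$ times are good.

\medskip\noindent\emph{Step 2: almost every state is close to a good time.}
Say that a state $u$ is \emph{recognized from $t$} if $\phi(Y^ty,u)\ge\eta/4$ for some string $y$ of length at most $2r$.

Let $t$ be good and let $s=h(S_t,w_0)$ with $|w_0|\le r_0+1\le r$. Suppose that $|w|=r$ and that $h(s,w)$ is not recognized from $t$. Whenever the blocks after time $t$ spell $w_0w$, we then have $\alpha_{t+|w_0|+r}<\eta/4\le\alpha_t-\eta/4$, whatever the noise. By the definition of $v_t$, the fraction of such words $w$ is at most
\begin{equation}\label{eq:miss}
\zeta:=16\eta^{-2}D^{r_0+1}\nu^{-1/4}=o(1).
\end{equation}

Let $A=\{S_t:t\text{ good}\}\subseteq U$. Lemma~\ref{lem:spread} gives $|A|\ge N/r_0$. By Lemma~\ref{lem:table}(b), the set $B=B_{r_0}(A)$ contains all but $o(N)$ states of $U$. For $s\in B_{r_0+1}(A)$, let $t(s)$ be a good time that minimizes the distance from $S_{t(s)}$ to $s$. For the other states of $U$ put $t(s)=1$. If $s\to s'$ is an edge with $s\in B$, then $s'$ is within $r_0+1$ steps of both $S_{t(s)}$ and $S_{t(s')}$.

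\medskip\noindent\emph{Step 3: landmarks.}
Keep everything so far fixed, and make each state a \emph{landmark} independently with probability $1/\nu$. The \emph{anchor} of $s'$ is a uniformly chosen landmark in $\{h(s',w):|w|=r\}$, if there is one. If $s'$ is tree-like, this set has $D^r\ge\nu^2$ members. The anchor then exists with probability at least $1-e^{-\nu}$, and given that it exists it is uniform on the set.

Call an edge $s\to s'$ with $s\in B$ \emph{cheap} if $s'$ has an anchor that is recognized from both $t(s)$ and $t(s')$. By \eqref{eq:miss}, an edge from $B$ to a tree-like state is cheap with probability at least $1-2\zeta-e^{-\nu}$. Only $o(N)$ edges start in $U\setminus B$ or end in a state that is not tree-like. By Markov's inequality we can fix the landmarks and anchors so that there are at most $3N/\nu$ landmarks and all but $o(N)$ edges of $U$ are cheap.

\medskip\noindent\emph{Step 4: short lists.}
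There are $2^{O(\nu)}$ histories $z=Y^ty$ with $t\le T$ and $|y|\le2r$. For each landmark $u$, sample $O(\nu)$ output strings of length $j$ from the encoder started at $u$. By Hoeffding's inequality and a union bound, some such sample estimates $\phi(z,u)$ to within $\eta/16$ for all these $z$. The description begins with one such sample for each landmark. This takes $O(Nj)$ bits, and a landmark is known from now on by its position in this sequence.

For each $t$, the reader forms the list $\cL_t$ of landmarks whose estimated gain is at least $3\eta/16$ for some history $Y^ty$ with $|y|\le2r$. This list contains every landmark recognized from $t$. Each of its members has true gain at least $\eta/8$ for one of $2^{O(r)}$ histories. Lemma~\ref{lem:list} therefore gives $|\cL_t|\le2^{o(\nu)}$.

\medskip\noindent\emph{Step 5: the rest of the description.}
Number the states of $U$ in nondecreasing order of $t(s)$, and write down the following.
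\begin{enumerate}
\item The size of $U$, the number of $s_0$, all labels, and flags marking the cheap edges and their heads. This takes $O(N)$ bits.
\item The nondecreasing sequence of times $t(s)$. This takes at most $\log\binom{T+N}{N}+1=O(N\log\nu)$ bits.
\item For each head $s'$ of a cheap edge, the position of its anchor in $\cL_{t(s')}$. This takes $o(\nu)$ bits per state.
\item For each cheap edge $s\to s'$, the position in $\cL_{t(s)}$ of the anchor of $s'$, and the position of $s'$ among the states given that anchor in item~3. In-degrees are at most $\nu$, so there are at most $\nu^r$ such states. This takes $o(\nu)$ bits per edge.
\item For each of the $o(N)$ other edges, the number of its head, in $\nu$ bits.
\end{enumerate}
These data determine $[h]$, and the total length is $o(N\nu)$.
\end{proof}

\subsection{The mutual information}

\begin{proposition}\label{prop:mi}
Let $I_W>k$, $\Gamma/T\to\rho\in[0,\infty)$ and $b/T\to\beta\in[0,\infty]$. Put
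\[
I^*=\min\{I_W,\ k+(\rho-\beta)^+\}.
\]
For every advice function, $I^*-o(1)\le I(X;Y\mid\Sigma)/T\le I_W+o(1)$. For the canonical advice, $I(X;Y\mid\Sigma)/T\to I^*$.
\end{proposition}

\begin{proof}
For large $\nu$ we have $T\ge N$. By Lemma~\ref{lem:spread},
\[
I(X;Y\mid\Sigma)\le\sum_t\E\,\KL\big(W(\cdot\mid X_t)\,\|\,q\big)=TI_W+o(T).
\]
For the canonical advice, Lemma~\ref{lem:entropy} also gives
\[
I(X;Y\mid\Sigma)\le H(M)+H([h]\mid\Sigma)\le kT+(\Gamma-b)^++o(\Gamma).
\]
It remains to prove the lower bound. By Lemma~\ref{lem:informed}, $I(X;Y\mid\Sigma)\ge I(M;Y\mid h)=kT-o(T)$. This settles the case $\beta\ge\rho$. So let $\beta<\rho$, in which case $T=\Theta(N\nu)$. Define
\[
J=\sum_t\log\frac{W(Y_t\mid X_t)}{q(Y_t)},\qquad G=\log\frac{P(Y\mid\Sigma)}{\prod_tq(Y_t)} .
\]
Then $I(X;Y\mid\Sigma)=\E J-\E G$. By Lemma~\ref{lem:spread} and the law of large numbers, $J/T\to I_W$ in probability and in mean.

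Let $f$ be the strategy
\[
f(z,y)=q_{\min}\Big(\frac{\P(Y_t=y\mid Y^{t-1}=z,\Sigma)}{q(y)}-1\Big),\qquad t=|z|+1,
\]
with $f=0$ where this is undefined. It is determined by $\Sigma$. Since $\ln x\le x-1$, its total winnings are at least $q_{\min}G\ln2$.

Fix $\eta>0$. By Proposition~\ref{prop:recon}, whp either $G<\eta T$, or $[h]$ lies in a set of size $2^{o(T)}$ determined by $(Y,\Sigma)$. The members of a set $\cF$ that have posterior probability below $1/(\nu|\cF|)$ carry total posterior mass at most $1/\nu$. Hence whp
\begin{equation}\label{eq:dich}
G<\eta T\qquad\text{or}\qquad P([h]\mid Y,\Sigma)\ge2^{-o(T)} .
\end{equation}

The law of $Y$ given $h$ depends only on $[h]$. Two applications of Bayes' rule give
\[
P(Y\mid\Sigma)=\frac{P([h]\mid\Sigma)}{P([h]\mid Y,\Sigma)}\cdot\frac{2^{-kT}\prod_tW(Y_t\mid X_t)}{P(M\mid Y,h)} .
\]
Whp $P(\Sigma)\ge2^{-b}/\nu$, so Lemma~\ref{lem:entropy} gives $P([h]\mid\Sigma)\le P([h])/P(\Sigma)\le2^{b-\Gamma+o(T)}$. By Lemma~\ref{lem:informed} and Markov's inequality, whp $P(M\mid Y,h)\ge2^{-o(T)}$. In the second case of \eqref{eq:dich} we therefore have
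\[
G\le J-kT+b-\Gamma+o(T)=T(\Delta+\beta-\rho)+o(T).
\]
Since $G\le T\log(1/q_{\min})$ always, $\E G\le T\max\{\eta,\Delta+\beta-\rho\}+o(T)$. Letting $\eta\to0$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bsc}}\label{ss:proof}

We use only Proposition~\ref{prop:mi} and the fact that distinct inputs of $W$ have distinct output laws. By passing to subsequences, we may assume that $\Gamma/T\to\rho$ and $b/T\to\beta$ in $[0,\infty]$.

We may also assume that $\rho<\infty$. Otherwise, replace $T$ by a multiple $T'$ of $T$ with $T'\Delta\sim\eps\Gamma/3$, and replace $\eps$ by $\eps/2$. In (a), a decoder for $T$ steps gives one for $T'$ steps with the same error rate, by treating groups of packets separately. In (b), the canonical advice contains all of $[h]$ whp, so the receiver can simulate the extra packets itself.

Let $\cE\subseteq\{1,\dots,T\}$ contain each time independently with probability $\delta$, and let $Y_{-t}$ denote all outputs but $Y_t$.

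\paragraph{Below the threshold.}
In (a) we have $I_W<k+\rho-\beta$. Put $H_W=\log|\cX|-I_W$. The channel that outputs $Y_t$, and also $X_t$ when $t\in\cE$, has mutual information $I_W+\delta H_W$. For a small fixed $\delta>0$ this is still below $k+\rho-\beta$. Apply Proposition~\ref{prop:mi} to both channels and subtract:
\[
\delta TH_W-o(T)\le H(X_\cE\mid Y,\cE,\Sigma)\le\delta\sum_tH(X_t\mid Y,\Sigma).
\]
Let $\tau$ be a uniform time. By Lemma~\ref{lem:spread}, $X_\tau$ is asymptotically uniform, so $H(X_\tau\mid Y_\tau)\to H_W$. It follows that $I(X_\tau;Y,\Sigma,\tau\mid Y_\tau)\to0$.

By Pinsker's inequality, the joint law of these variables is within $o(1)$ in total variation of one in which $X_\tau$ is independent of $(Y,\Sigma,\tau)$ given $Y_\tau$. So no estimate of a function of $X_\tau$ beats the best estimate from $Y_\tau$ alone by more than $o(1)$. For any one bit of $X_\tau$, that estimate errs with probability $p-o(1)$.

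\paragraph{Above the threshold.}
In (b) we have $k+(\rho-\beta)^+<(1-\delta)I_W$ for a small fixed $\delta>0$. Use the canonical advice. Proposition~\ref{prop:mi} gives the same limit for $W$ and for the channel that erases the outputs in $\cE$. The right side of the inequality
\begin{equation}\label{eq:erase}
\delta\sum_tI(X_t;Y_t\mid Y_{-t},\Sigma)\le I(X;Y_\cE\mid Y_{\cE^c},\cE,\Sigma)
\end{equation}
is the difference of the two mutual informations, and is therefore $o(T)$. To verify \eqref{eq:erase}, expand its right side by the chain rule. The term for $t\in\cE$ is the information between $X_t$ and $Y_t$ given $\Sigma$ and some of the other outputs. Conditioning on all the other outputs can only decrease it, because mutual information is concave in the input law.

Since distinct inputs have distinct output laws, the only input laws with zero mutual information are point masses. By compactness, input laws with small mutual information are close to point masses. Hence $X_t$ can be estimated from $(Y_{-t},\Sigma)$ with error probability $o(1)$ on average over $t$. The bitwise maximum a posteriori decoder does at least as well. \qed

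\subsection{Learning the hash function on either side of capacity}

A rateless sender stops as soon as the intended receiver can decode. A listener with a sufficiently worse channel then has $R>C$, and learns $h$ much more slowly.

\begin{theorem}\label{thm:learn}
Use the random spinal code of \S\ref{sec:overview} over the BSC, with $k$, $L$, $p$ fixed.
\begin{itemize}
\item[(a)] If $R<C$ and $T=\Theta(\Gamma)$, then $I(h;Y)=\min\{TL(C-R),\Gamma\}+o(\Gamma)$.
\item[(b)] If $R>C$, there is $\kappa>0$ such that $I(h;Y)=o(\Gamma)$ whenever $T\le\Gamma^{1+\kappa}$.
\end{itemize}
\end{theorem}

Part (a) follows from $I(h;Y)=I(X;Y)-I(M;Y\mid h)$, Proposition~\ref{prop:mi} with $b=0$, and Lemma~\ref{lem:informed}. Part (b) is proved in Appendix~\ref{app:above}.

\subsection{An efficient decoder}

With more data, the receiver need not search over hash functions.

\begin{theorem}\label{thm:fast}
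Use the random spinal code of \S\ref{sec:overview} over the BSC, with $k$, $L$, $p$ fixed and $R<C$. For every $\eps>0$ there is $\kappa$ such that, if $T\ge2^{\kappa\nu}$, a decoder with no advice and running time $T(\log T)^{O(1)}$ has bit error rate at most $\eps+o(1)$.
\end{theorem}

\begin{proof}
We use the discrete universal denoiser of Weissman et al.~\cite{DUDE}. It counts the outputs seen in each two-sided context of radius $d$ and applies a fixed rule to the counts. Suppose that the channel matrix is square and invertible, as it is for $L$ uses of the BSC. Then for every input sequence, the expected symbol error rate of the denoiser exceeds that of the best sliding-window rule of radius $d$ by $O\big(\sqrt{d|\cX|^{2d}/T}\big)$ \cite[Theorem~1]{DUDE}. Take $d=\kappa_0\nu$ and $\kappa=2L\kappa_0+1$. The excess then vanishes, and sorting the contexts gives the stated running time. It remains to show that a good sliding-window rule exists. This rule may depend on $h$.

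Choose $\tau$ uniformly among the times for which $\tau$ and $\tau+d$ lie in one packet. Let $X'$ and $Y'$ be the inputs and outputs at times $\tau+1,\dots,\tau+d$. Fix $\delta>0$ with $(1-\delta)I_W>k$, and erase a random set $\cE$ of these outputs with density $\delta$. Reveal $S_\tau$ and then the blocks in order. Lemma~\ref{lem:informed} for the channel with erasures gives
\[
H(X'\mid Y'_{\cE^c},\cE,h)\le\nu+\sum_{i=0}^{d-1}\E\,e(S_{\tau+i})+kj=\nu+o(d).
\]
Now apply \eqref{eq:erase} to $(X',Y')$, with $h$ in place of $\Sigma$. For some $i$ we get
\[
I(X'_i;Y'_i\mid Y'_{-i},h)\le1/(\delta\kappa_0)+o(1).
\]
If $\kappa_0$ is large, the compactness argument above gives an estimate of $X'_i$ from $(Y',h)$ with error probability at most $\eps$. It does not use $\tau$, so it is a sliding-window rule. Only $o(T)$ times are excluded by the packet boundaries.
\end{proof}

\section{Performance over AWGN}

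For the Gaussian channel, each pass takes $c$ bits per spine value and maps them to one of $2^c$ distinct real points. The truncated Gaussian quantiles of~\cite{BIPS} are one such constellation. Thus $\cX=\{0,1\}^{cL}$, labels have $cL$ bits, and the rate is again $R=k/L$. Let $C_c$ be the mutual information of one channel use with a uniform constellation point. Let $p_c$ be the error probability of the best guess of that point from its own output.

\begin{theorem}\label{thm:awgn}
Use the random spinal code of \S\ref{sec:overview} over the AWGN channel. Fix $k$, $L$, the constellation and the noise variance, with $R<C_c$, and fix $\eps>0$. If $b+TL(C_c-R)\le(1-\eps)\Gamma$, then for every advice function and decoder the expected fraction of wrongly estimated points is at least $p_c-o(1)$. If $b+TL(C_c-R)\ge(1+\eps)\Gamma$, then for some advice function and decoder it is $o(1)$.
\end{theorem}

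\begin{proof}
Proposition~\ref{prop:mi} extends to arbitrary output alphabets. Its upper bounds did not use the finiteness of $\cY$. For the lower bound, choose a finite quantization of the output whose mutual information exceeds $k$ and is arbitrarily close to $I_W$. Then apply the proposition and the data processing inequality. Here $I_W=LC_c$, and distinct inputs have distinct output laws. The argument of \S\ref{ss:proof} now applies, with a constellation point in place of a bit.
\end{proof}

\section{Conclusion}

For a spinal code with a uniformly random hash function, advice about the function and unused channel capacity are the same resource to first order. A computationally unbounded receiver with slightly more than $\Gamma$ bits of it removes almost all the noise. A receiver with slightly less removes almost none, however the advice is chosen.

Three questions remain open. We do not know whether an efficient decoder can approach the threshold, since the exponent in Theorem~\ref{thm:fast} is large. We have not determined how long a receiver must listen in order to decode whole packets without error. Finally, the $o(N\nu)$ loss in Proposition~\ref{prop:recon} is too large to locate the threshold for hash families with short seeds.

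\begin{thebibliography}{99}
\bibitem{ADE} B. Applebaum, L. David and G. Even. Deterministic rateless codes for the binary symmetric channel. arXiv:1406.0157.
\bibitem{vBE} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{BIPS} H. Balakrishnan, P. Iannucci, J. Perry and D. Shah. De-randomizing Shannon: the design and analysis of a capacity-achieving rateless code. arXiv:1206.0418.
\bibitem{Biggins} J. D. Biggins. Uniform convergence of martingales in the branching random walk. \emph{Ann. Probab.} 20, 1992.
\bibitem{CCPQ} X. S. Cai, P. Caputo, G. Perarnau and M. Quattropani. Rankings in directed configuration models with heavy tailed in-degrees. arXiv:2104.08389.
\bibitem{CN} A. Carayol and C. Nicaud. Distribution of the number of accessible states in a random deterministic automaton. \emph{STACS}, 2012.
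\bibitem{Cheng} Y. Cheng. Polynomial-time learning of random automata from one label per word. arXiv:2611.32959.
\bibitem{CT} M. Cluzeau and J.-P. Tillich. On the code reverse engineering problem. \emph{ISIT}, 2008.
\bibitem{FKRRSS} Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. Efficient learning of typical finite automata from random walks. \emph{STOC}, 1993.
\bibitem{LWCS} A. Li, S. Wu, X. Chen and S. Sun. Error floor of ML-decoded spinal codes in the finite blocklength regime. arXiv:2501.04989.
\bibitem{MMU} C. M\'easson, A. Montanari and R. Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. \emph{IEEE Trans. Inform. Theory} 54, 2008.
\bibitem{MW} V. Misra and T. Weissman. Unsupervised learning and universal communication. \emph{ISIT}, 2013.
\bibitem{PBS} J. Perry, H. Balakrishnan and D. Shah. Rateless spinal codes. \emph{HotNets}, 2011.
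\bibitem{RXZ} G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. \emph{COLT}, 2019.
\bibitem{RBO} E. Romanov, T. Bendory and O. Ordentlich. On the role of channel capacity in learning Gaussian mixture models. \emph{COLT}, 2022. arXiv:2202.07707.
\bibitem{SKY} P. Singh, P. Krishnan and A. Yardi. Blind identification of channel codes: a subspace-coding approach. arXiv:2601.15903.
\bibitem{Trevisan} L. Trevisan. Extractors and pseudorandom generators. \emph{J. ACM} 48, 2001.
\bibitem{DUDE} T. Weissman, E. Ordentlich, G. Seroussi, S. Verd\'u and M. Weinberger. Universal discrete denoising: known channel. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\end{thebibliography}

\appendix

\section{Proofs of Lemmas~\ref{lem:table}, \ref{lem:spread} and~\ref{lem:informed}}\label{app:table}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
(a) Some in-degree reaches $\nu$ with probability at most $ND^\nu/\nu!\to0$. The expected number of states that are not tree-like is at most $D^{2j+2}$, and Markov's inequality applies.

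(b) The size of $U$ is known~\cite{CN}; the following argument gives both claims. The expected number of sets $A$ of size $u\le N/1000$ with $|B_1(A)|<3u/2$ is at most
\[
\binom Nu\binom N{\lfloor u/2\rfloor}\Big(\frac{3u}{2N}\Big)^{2u}\le\big(15\sqrt{u/N}\big)^u .
\]
The sum of these bounds tends to zero. So whp every ball grows by a factor $3/2$ at each step until it has $N/1000$ states.

Now fix $A$ and run breadth-first search from it. The entries read are independent and uniform, and we extend them by fresh draws if the search ends. Put $\psi(x)=1-e^{-Dx}$. For $u\le N$, the number of distinct values among the first $Du$ entries has mean $N\psi(u/N)+O(1)$. By McDiarmid's inequality it deviates from its mean by $\eps N$ with probability at most $2e^{-2\eps^2N/D}$. There are only $e^{o(N)}$ sets with $|A|\le\lceil N/r_0\rceil$. So whp, uniformly over these sets and over $i$, the densities $x_i=|B_i(A)|/N$ satisfy
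\[
x_{i+1}=\psi(x_i)+o(1).
\]
Taking $A=\{s_0\}$ shows that $|U|/N$ is an approximate fixed point of $\psi$ bounded away from zero. It is therefore $\gamma+o(1)$. If $|A|=\lceil N/r_0\rceil$, then $x_i\ge1/1000$ after $O(\log r_0)$ steps. Iterates of $\psi$ from a positive start converge to $\gamma$, so $x_{r_0}\ge\gamma-o(1)$. Larger sets follow by inclusion.

(c) We use Theorems~1.1 and~1.4(i) of~\cite{CCPQ}. Specialized to out-degree $D\ge2$, they concern the directed configuration model on $N$ vertices whose in-degrees satisfy $\sum_s(d^-_s)^3=O(N)$. They state that whp the stationary law is unique, the worst-case mixing time is $(1+o(1))\log N/\log D$, and $\max_s\pi(s)=O(\max_sd_s^-\cdot\log N/N)$.

Conditioned on its in-degrees, the graph of $h$ is such a model. Since $\E\sum_s(d^-_s)^3=O(N)$, the moment condition holds with probability arbitrarily close to $1$. Together with (a), this gives the bound on $\pi$. It also gives total variation distance at most $1/4$ after $2\nu$ steps, and hence at most $2^{-2\nu}$ after $4\nu^2$ or more steps.
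\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
We first show that sets of $o(N)$ states have small stationary mass. For fixed $h$, write the law of the walk after $\ell$ steps from a uniform start as $\mu'+\mu''$, where $\mu'$ comes from the self-avoiding paths. Then $\E\|\mu''\|_1\le(\ell+1)^2/N$.

The quantity $\E\|\mu'\|_2^2$ is the probability that two independent such walks are both self-avoiding and end at the same state. Expose the first walk and then the second. Let $i$ be the last step at which the position of the second is a fresh uniform draw, counting its start as step $0$. After step $i$ it uses only entries of the first walk. For the ends to agree, it must be at the $i$th state of the first walk at step $i$, and the remaining blocks must agree. Hence
\[
\E\|\mu'\|_2^2\le\sum_{i=0}^\ell N^{-1}D^{-(\ell-i)}\le2/N .
\]
Under Lemma~\ref{lem:table}(c), $\pi(A)\le\sqrt{|A|}\,\|\mu'\|_2+\|\mu''\|_1+N^{-2}$. So for any $\delta'\to0$, the maximum of $\pi(A)$ over $|A|\le\delta'N$ tends to zero in probability.

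Put $\theta=\delta^{-1/2}$. Call $s$ \emph{heavy} if $\pi(s)>\theta/N$ or $\sum_{i=1}^\ell Q^i(s,s)>1$. A return to $s$ requires some fresh entry to equal $s$, so the last sum has mean at most $\ell^2/N$. Whp there are thus $o(N)$ heavy states, and they have stationary mass $o(1)$.

Fix such an $h$ satisfying Lemma~\ref{lem:table}(c). Ignore the first $\ell$ steps of each packet, which number $o(T)$ in all. Let $n_s$ count the remaining visits to $s$. The expected number of these visits to heavy states is $o(T)$. After a visit to a state that is not heavy, the expected number of later counted visits to it is at most $1+T(\theta/N+N^{-2})$. Since $T\ge N$, this gives $\E\sum_{s\text{ not heavy}}n_s^2=O(\theta T^2/N)$. By the Cauchy--Schwarz inequality,
\[
\E\max_{|A|\le\delta N}\sum_{s\in A\text{ not heavy}}n_s=O\big(T\sqrt{\delta\theta}\big)=o(T).
\]
This proves the first claim.

For the second, let $\tau$ and $\tau'$ be independent uniform times. By the first claim, $s_0$, $S_\tau$ and $S_{\tau'}$ are whp distinct. The law of $h$ is invariant under renamings of states that fix $s_0$. So given $M$, $\tau$, $\tau'$ and distinctness, $(S_\tau,S_{\tau'})$ is a uniform pair of distinct states other than $s_0$. Hence $(X_\tau,X_{\tau'})$ is asymptotically uniform on $\cX^2$, and Chebyshev's inequality finishes the proof.
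\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:informed}]
Consider an ideal tree of depth $j$. Accept a path with symbols $x_1,\dots,x_j$ if
\[
\prod_{i=1}^j\frac{W(Y_i\mid x_i)}{q(Y_i)}\ge2^{j(k+I_W)/2}.
\]
The symbols on the true path are independent and uniform, so that path is accepted whp. The states on paths with a wrong first block are independent of the true path and its outputs. For any fixed outputs, the expected sum of the likelihood ratios of all paths in an independent ideal tree is $D^j$. By Markov's inequality, some path with a wrong first block is accepted with probability at most $2^{-j\Delta/2}$.

The coupling with ideal trees and Fano's inequality now give $\E\,e(s)\to0$, uniformly in $s$. So whp $e(s)=o(1)$ outside a set of $o(N)$ states. Since $e\le k$, Lemma~\ref{lem:spread} gives $\sum_t\E\,e(S_t)=o(T)$. Finally, apply the chain rule, and bound by $k$ the terms for the first block and the last $j$ blocks of each packet. This yields
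\[
H(M\mid Y,h)\le\sum_t\E\,e(S_t)+k(j+1)T/m=o(T).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:learn}(b)}\label{app:above}

Here $I_W<k$. Let $d=\lfloor\nu/4k\rfloor$. For fixed $h$ and the encoder started at $s$, let $g(s)$ be the expected divergence from $q$ of the law of the $d$th output given the earlier ones. Then $0\le g\le\log(1/q_{\min})$.

We first bound the mean of $g$ on an ideal tree, by a moment estimate that is standard for branching random walks~\cite{Biggins}. Draw $y_1,\dots,y_d$ independently from $q$. Let $\Lambda_i$ be the probability that the tree outputs $y_1,\dots,y_i$, divided by $q(y_1)\cdots q(y_i)$. Since $\Lambda_d\le\Lambda_{d-1}/q_{\min}$ and $\ln x\le x-1$,
\[
\E g=\E\Big[\Lambda_d\log\frac{\Lambda_d}{\Lambda_{d-1}}\Big]=O\big(\E|\Lambda_d-\Lambda_{d-1}|\big).
\]
Given $y$ and the first $d-1$ levels, $\Lambda_d-\Lambda_{d-1}$ is a sum of independent terms of mean zero, one for each node at depth $d-1$. The absolute value of a term is at most $D^{-(d-1)}/q_{\min}$ times the likelihood ratio of the path to its node. For independent $Z_i$ of mean zero and $0<\theta\le1$, the von Bahr--Esseen inequality~\cite{vBE} states that $\E|\sum_iZ_i|^{1+\theta}\le2\sum_i\E|Z_i|^{1+\theta}$. It gives
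\[
\E|\Lambda_d-\Lambda_{d-1}|^{1+\theta}=O\big(\lambda(\theta)^d\big),\qquad
\lambda(\theta)=\frac{D^{-\theta}}{|\cX|}\sum_{x,y}q(y)\Big(\frac{W(y\mid x)}{q(y)}\Big)^{1+\theta}.
\]
At $\theta=0$, the function $\log\lambda$ vanishes and has derivative $I_W-k<0$. So $\lambda(\theta)<1$ for small $\theta$, and $\E g=O(N^{-\kappa'})$ on the ideal tree for some $\kappa'\in(0,1/2)$.

An exploration of $\ell+D^{d+1}$ nodes repeats a state with probability $O(N^{-1/2})$. The same bound $O(N^{-\kappa'})$ therefore holds for $\E\,g(s)$ with $s$ fixed, and for $\E\,g(S_t)$ when $t$ is among the first $\ell$ steps of a packet. Let $\cM$ be the event in Lemma~\ref{lem:table}(c). On $\cM$, at all later steps of a packet, $\P(S_t=s\mid h)\le2\nu^3/N$. Hence for all $t$,
\[
\E[g(S_t)\mathbf 1_\cM]=O(\nu^3N^{-\kappa'}).
\]

Let $Z$ consist of $\mathbf 1_\cM$ and the states $h(s_0,w)$ with $|w|\le d$. Then $H(Z)=O(\nu N^{1/4})$, and
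\[
I(h;Y)=I([h];Y)\le H(Z)+I([h];Y\mid Z).
\]
There are $2^{O(\Gamma)}$ classes, so the complement of $\cM$ contributes $o(\Gamma)$ to the last term. On $\cM$, bound the mutual information by the expected divergence of the law of $Y$ given $h$ from a reference law that depends only on $Z$. The reference gives the first $d$ outputs of each packet their true law, and draws all other outputs independently from $q$.

Expand this divergence by the chain rule. The first $d$ steps of each packet contribute nothing. For any other step $t$, conditioning also on $S_{t-d}$ can only increase the term, by convexity, and it turns the term into $\E[g(S_{t-d})\mid h]$. Altogether,
\[
I(h;Y)\le o(\Gamma)+O(T\nu^3N^{-\kappa'}),
\]
and $\kappa=\kappa'/2$ proves the claim. \qed

\end{document}
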